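# Exact Realization of Comorbidity Graphs and Co-occurrence Counts by Small Patient Cohorts

Claude

*Autonomous unpublished manuscript*

This paper asks which graphs on $n$ diseases are comorbidity graphs, and how many patients are needed to produce them. For each fixed Ochiai threshold in $(0,1)$, we show that every graph arises from $O(n\log n)$ patients, while almost every graph requires $\Omega(n)$. The upper bound follows from a sharp theorem on exact counts. Let $m\geqslant Cn\ln n$ be a multiple of four, where $C$ is an absolute constant, and let each disease afflict half of $m$ patients. Then every integer table of pairwise co-occurrences within spectral distance $m/25$ of the table of independent diseases is attained exactly. Both the order $n\log n$ and the linear radius are best possible for this statement. The construction is a randomized rounding procedure. It also gives every $n$-vertex graph a $p$-intersection representation on $O(n\log n)$ elements, for a suitable $p$.

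*Keywords*: Comorbidity graph; Ochiai coefficient; Intersection representation; Gram–Schmidt walk

## 1. Introduction

A comorbidity graph summarizes patient records by joining two diseases when their Ochiai coefficient reaches a threshold. Vaghfi Mohebbi, Lu, and Balasundaram (2026) search such graphs for cliques of maximum mortality rate. In their model and experiments, the graph is computed from records. In their hardness proofs it is a separate input, and it differs from the graph that the accompanying records would generate. This raises an inverse question. Does being computed from a cohort of moderate size restrict a graph at all?

Related questions have been studied for set systems. The $p$-intersection number $\theta_p(G)$ is the smallest size of a ground set whose subsets can represent the vertices of $G$ so that adjacency means sharing at least $p$ elements. Erdős et al. (1966) proved $\theta_1(G)\leqslant n^2/4$, and Chung and West (1994) showed that the worst case remains quadratic for every fixed $p$. Eaton and Rödl (1996) studied $\theta(G)=\min_p\theta_p(G)$ and obtained the bound $O(d^2\log n)$ for maximum degree $d$. We know of no earlier bound of the form $n^{1+o(1)}$ that holds for all graphs.

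Prescribing the intersection sizes themselves is more demanding, and deciding feasibility is NP-complete (Chvátal 1980). The table of pairwise independent diseases with prevalence one half corresponds to a partial Hadamard matrix, and algebraic constructions realize this particular table with $O(n)$ patients. The probabilistic approach to the same table uses Fourier analysis. It requires order $n^{12}$ patients in de Launey and Levin (2010) and order $n^3$ in Davis (2026).

### 1.1. Our Contributions

We prove that $m\geqslant Cn\ln n$ patients, with $m$ divisible by four, suffice to realize every integer table that has prevalences $m/2$ and lies within spectral distance $m/25$ of independence (Theorem 3). This statement fails below $(1/4-o(1))\,n\log_2n$ patients (Theorem 1), so its threshold has order $n\log n$.

It follows that $\theta(G)=O(n\log n)$ for every graph, and that every graph is the comorbidity graph of $O(n\log n)$ patients at any fixed threshold in $(0,1)$. One can simultaneously prescribe which pairs of diseases have mortality rate above one half (Theorem 4). For graphs, a logarithmic gap to our lower bound remains.

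Our rounding step is the Gram–Schmidt walk of Bansal et al. (2019), and its subgaussian analysis follows Harshaw et al. (2024). We run the walk on a triangular system, in the spirit of the nearest plane method of Babai (1986), where parity forces it to finish with no rounding error. The main work is to show that the walk does not run out of free coordinates, and that its outputs can serve as the constraints of later runs.

Section 2 fixes the definitions and Section 3 gives the lower bounds. Section 4 analyzes the rounding of one row, and Section 5 builds a matrix from such rows. Sections 6 and 7 realize tables and graphs, and Section 8 discusses limitations.

## 2. Problem Statement

Let $V=\{1,\dots,n\}$, with $n\geqslant2$, be a set of diseases. A *cohort* consists of a patient set $P$, a subset $\widetilde P$ of deceased patients, and a non-empty set $A_u\subseteq P$ for each disease $u$. Its *comorbidity graph at threshold* $\Delta$ joins $u$ and $v$ when

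$$\sigma(u,v):=\frac{|A_u\cap A_v|}{\sqrt{|A_u||A_v|}}\geqslant\Delta .$$

The mortality rates $\mu(u)$ and $\mu(uv)$ are the deceased fractions of $A_u$ and $A_u\cap A_v$. We allow patients with no disease, since deleting them changes neither $\sigma$ nor $\mu$.

**Definition 1.** A *deviation matrix* is a symmetric integer $n\times n$ matrix $M$ with zero diagonal. A cohort of $m$ patients *realizes* $M$ if $|A_u|=m/2$ and $|A_u\cap A_v|=m/4+M_{uv}$ for all $u\neq v$.

Put $X_{ui}=1$ if $i\in A_u$ and $X_{ui}=-1$ otherwise. The cohort realizes $M$ exactly when every row of $X$ sums to zero and

$$XX^{\top}=mI+4M.\tag{1}$$

**Remark 1.** Even a graph can demand nearly exact counts. Suppose the comorbidity graph is $K_{n/2,n/2}$, and let $s_u=\pm1$ indicate the two sides. Expanding $\|\sum_us_u\mathbf 1_{A_u}/\sqrt{|A_u|}\|^2\geqslant0$ gives $\sum_{u\ne v}|\sigma(u,v)-\Delta|\leqslant n$, summed over ordered pairs. The coefficients must therefore lie within $1/(n-1)$ of the threshold on average. This is far below the sampling error of $O(n\log n)$ independent patients.

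We write $\|\cdot\|$ for the Euclidean and spectral norms, and $K$ for absolute constants that may change between occurrences. A random vector or matrix $Z$ is *$\kappa$-subgaussian* if $\mathbb E\exp\langle\Theta,Z\rangle\leqslant\exp(\kappa^2\|\Theta\|_F^2/2)$ for every fixed $\Theta$.

The unit sphere of $\mathbb R^k$ has a $\frac14$-net of size at most $9^k$, and $\|Z\|$ is at most twice the maximum of $\alpha^\top Z\beta$ over two such nets. Hence a $\kappa$-subgaussian $k\times l$ matrix satisfies

$$\mathbb P(\|Z\|>2\kappa x)\leqslant9^{k+l}e^{-x^2/2}.\tag{2}$$

See Vershynin (2018) for nets, Hoeffding's and Bernstein's inequalities, and Gaussian concentration.

## 3. Lower Bounds

**Theorem 1.**

(a) *For every $\Delta$, at most a fraction $2^{-n}$ of the graphs on $V$ are comorbidity graphs at threshold $\Delta$ of cohorts with at most $(n-3)/2$ patients.*

(b) *Fix $\gamma>0$ and let $n$ be sufficiently large. If $1\leqslant m\leqslant(1/4-\gamma)n\log_2n$, then some deviation matrix with $\|M\|\leqslant m/25$ is not realized by $m$ patients.*

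(c) *For every multiple $m$ of four, some deviation matrix of norm $m/4+1$ is not realized by $m$ patients.*

*Proof.* There are at most $2^{nm}$ choices of the sets $A_u$ on $m$ patients, and smaller cohorts can be padded with disease-free patients. As there are $2^{n(n-1)/2}$ graphs, (a) follows.

For (b), if $m<n$, then (1) fails for $M=0$ by rank. Suppose $m\geqslant n$, and put $k=\lfloor\sqrt n/250\rfloor$. Choose the entries above the diagonal of $M$ independently and uniformly from $\{-k,\dots,k\}$. The symmetric matrix $M$ is $\sqrt2k$-subgaussian. By (2) with $x=3.5\sqrt n$, we have $\|M\|\leqslant10k\sqrt n\leqslant m/25$ with probability at least $1/2$. The number of admissible matrices is thus at least

$$\tfrac12(2k+1)^{\binom n2}=2^{(1/4-o(1))n^2\log_2n}>2^{nm}.$$

For (c), let the only nonzero entries be $M_{12}=M_{21}=-m/4-1$. □

## 4. An Exact Rounding Algorithm

Let $N=2n$ and let $L$ be a positive even integer. Partition $NL$ coordinates into consecutive *blocks* $J_1,\dots,J_N$ of size $L$.

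**Definition 2.** Vectors $x_1,\dots,x_k$ are *staircase rows* if each $x_u$ has entries $\pm1$ on $J_1\cup\dots\cup J_u$ and vanishes elsewhere. A set $F$ of coordinates is *$\varepsilon$-thin* if $|F\cap J_s|\leqslant\varepsilon L$ for every $s$.

For a matrix $Z$ with these columns and for $t\geqslant1$, form $Z^{(t)}$ by deleting the first $t$ rows and the first $t$ blocks, and dividing each remaining row $u$ by $\sqrt{L(u-t)}$. Rows keep their original indices. The matrix $Z^{(t)}_F$ retains only the columns in $F$.

**Definition 3.** Staircase rows $x_1,\dots,x_k$, forming a matrix $X$, are *$\varepsilon$-robust* if $\|\theta^\top X^{(t)}_{F^c}\|\geqslant\|\theta\|/2$ for all $1\leqslant t<k$, all $\varepsilon$-thin $F$, and all $\theta$.

Fix such rows, and work in the coordinates $J_1\cup\dots\cup J_k$. Let $\mathcal K(\mathcal A)$ be the space of vectors supported on $\mathcal A$ and orthogonal to $x_1,\dots,x_k$. Let $w(\mathcal A,p)$ be the shortest vector in $\mathcal K(\mathcal A)$ whose coordinate $p$ equals one.

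**Algorithm 1:** Exact Rounding of a Vector $y^0\in[-\frac12,\frac12]^{kL}$

1. Set $y\leftarrow y^0$.
2. Set $\mathcal A\leftarrow\{j:|y_j|<1\}$. If $\mathcal A=\varnothing$, return $y$. Otherwise begin a *phase*: let $J_t$ be the first block that meets $\mathcal A$, and choose a pivot $p\in\mathcal A\cap J_t$.
3. Move $y$ to one endpoint of the segment $(y+\mathbb R\,w(\mathcal A,p))\cap[-1,1]^{kL}$, chosen at random so that the expected displacement is zero.
4. If a block $J_s$ with $s>t$ has more than $\varepsilon L$ coordinates with $|y_j|=1$, *abort* and return $y$.
5. If $|y_p|=1$, end the phase and go to line 2.
6. Remove from $\mathcal A$ all $j\notin J_t$ with $|y_j|=1$.
7. Remove from $\mathcal A$ all $j\in J_t$ with $|y_j|=1$, and go to line 3.

**Lemma 1.** *For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$ with the following property. Let $L\geqslant C_\varepsilon\ln N$, let $x_1,\dots,x_k$ be $\varepsilon$-robust, and let every $\langle x_u,y^0\rangle$ be an even integer. Then Algorithm 1 is well defined and preserves these inner products, and its displacement $y-y^0$ is $2$-subgaussian. It aborts with probability at most $Ne^{-\varepsilon L/80}$, and otherwise returns a vector in $\{\pm1\}^{kL}$.*

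*Proof.* Put $\delta=16(1+\ln N)/L$ and $\omega=3\sqrt\delta$. Choose $C_\varepsilon$ so that $\omega\leqslant\varepsilon/320$.

*Step 1: the directions are short.* During a phase with pivot in $J_t$, the coordinates of later blocks that are missing from $\mathcal A$ form an $\varepsilon$-thin set, by line 4. This has the following consequence.

(∗) If $\|z\|_1\leqslant2$ and $z$ is orthogonal to $x_1,\dots,x_t$, there is a vector $c$ supported on $\mathcal A\setminus J_t$ such that $\|c\|^2\leqslant\delta$ and $z-c$ is orthogonal to $x_1,\dots,x_k$.

Indeed, robustness gives $X^{(t)}_{\mathcal A}$ a right inverse of norm at most $2$. Apply it to the vector with entries $\langle x_u,z\rangle/\sqrt{L(u-t)}$, whose squared norm is at most $4(1+\ln N)/L$. If $t=k$, take $c=0$.

Let $r=|\mathcal A\cap J_t|-1$. While $|y_p|<1$, we have $r\geqslant1$. Otherwise the even integer $\langle x_t,y\rangle$ would equal $\pm y_p$ plus a sum of $tL-1$ signs, making $y_p$ an odd integer. Apply (∗) to

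$$z=e_p-\frac1r\sum_{j\in\mathcal A\cap J_t,\ j\ne p}x_t(p)x_t(j)e_j .$$

This shows that $w=w(\mathcal A,p)$ exists, and it gives the upper bound in

$$1+1/r\leqslant\|w\|^2\leqslant1+1/r+\delta.\tag{3}$$

The lower bound follows from $\langle x_t,w\rangle=0$ and the Cauchy–Schwarz inequality. Each move preserves the inner products and fixes another coordinate at $\pm1$, so there are at most $kL$ moves.

*Step 2: orthogonal increments.* The *increments* of a phase are its initial vector $w(\mathcal A,p)$ and the nonzero changes of that vector caused by lines 6 and 7. Call those from line 6 *late* and all others *ordinary*.

By minimality, $w(\mathcal A,p)$ is orthogonal to $\mathcal K(\mathcal A\setminus\{p\})$. So each increment is orthogonal to this space, evaluated just after the increment is created. Every subsequent increment, in any phase, lies in that space. All increments are therefore pairwise orthogonal, and $\|w\|^2$ is the sum of the squared norms of the increments of the current phase.

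Let $h=\lceil\delta^{-1/2}\rceil$. Within a phase, $r$ never increases, and line 6 leaves it unchanged. By (3), the late increments created while $r\geqslant h$ have total squared norm at most $1/h+\delta$. For each smaller value of $r$, the total is at most $\delta$. The late increments of a phase thus have total squared norm at most $1/h+h\delta\leqslant\omega$.

Give an increment $g$ the weight $\rho_g=\omega$ if it is late and $\rho_g=1$ otherwise. In each phase, $\sum_g\|g\|^2/\rho_g\leqslant3+1=4$. Summing over all increments created so far, define

$$\Sigma=\sum_g\rho_g\,gg^\top/\|g\|^2,\qquad\text{so that }0\preceq\Sigma\preceq I.$$

Fix a vector $\theta$, and let $b_i=\sum_g|\langle g,\theta\rangle|$, summed over the increments created so far in phase $i$. The Cauchy–Schwarz inequality gives $\sum_ib_i^2\leqslant4\theta^\top\Sigma\theta$.

*Step 3: a supermartingale.* For $|z|\leqslant1$, let $\psi(z,a)=e^{-az}(\cosh a+z\sinh a)$. This is the moment generating function of a random sign with mean $z$, after centering. Hence $\psi\geqslant1$, $\psi(\pm1,a)=\psi(z,0)=1$, and $|\partial_a\ln\psi|\leqslant|a|$. With $a=\langle w,\theta\rangle$, consider

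$$\Phi=\psi(y_p,a)\exp\Big(\langle\theta,y-y^0\rangle-\tfrac12\sum_ib_i^2\Big),$$

where the first factor is one between phases.

A move leaves $\langle\theta,y\rangle-ay_p$ unchanged, and $\cosh a+y_p\sinh a$ is affine in $y_p$. So a move preserves the conditional expectation of $\Phi$. Now suppose a new increment raises $b_i$ to $b_i'$; at the start of a phase, take the old values to be $a=b_i=0$. Beforehand $|a|\leqslant b_i$, and $a$ changes by $b_i'-b_i$ in absolute value. Thus $\ln\psi$ grows by at most $(b_i'^2-b_i^2)/2$, and $\Phi$ does not increase. It follows that, at every stopping time,

$$\mathbb E\exp\big(\langle\theta,y-y^0\rangle-2\theta^\top\Sigma\theta\big)\leqslant1.\tag{4}$$

Since $\Sigma\preceq I$, the final displacement is $2$-subgaussian.

*Step 4: aborting is unlikely.* Fix $s$. Stop when the algorithm returns or is about to begin a phase with $t\geqslant s$.

Let $j\in J_s$. Ordinary increments created after $j$ leaves $\mathcal A$ vanish at $j$. Apply (∗) to $z=e_j$ just after the last ordinary increment created with $j\in\mathcal A$. That increment and all earlier ones are orthogonal to $e_j-c$. So ordinary increments contribute at most $\|c\|^2\leqslant\delta$ to $\Sigma_{jj}$, and late ones contribute at most $\omega$. The principal submatrix $S$ of $\Sigma$ on $J_s$ therefore has trace at most $2\omega L$.

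Let $\zeta$ be the restriction of $y-y^0$ to $J_s$. As in the method of mixtures (see Abbasi-Yadkori et al. 2011), average (4) over a standard Gaussian $\theta$ supported on $J_s$:

$$1\geqslant\mathbb E\Big[\det(I+4S)^{-1/2}\exp\big(\tfrac12\zeta^\top(I+4S)^{-1}\zeta\big)\Big]\geqslant\mathbb E\exp\big(\|\zeta\|^2/10-4\omega L\big).$$

If $J_s$ causes an abort, then $\|\zeta\|^2\geqslant\varepsilon L/4$. This has probability at most $\exp(4\omega L-\varepsilon L/40)\leqslant e^{-\varepsilon L/80}$. Summing over $s$ completes the proof. □

## 5. Staircase Rows with Prescribed Inner Products

We apply Lemma 1 to one row after another, so we must show that robustness persists. Put $\eta=\sqrt{(\ln N)/L}$. For a given $t$ and for $0\leqslant a\leqslant\log_2N$, define

$$I_a=\{u\leqslant N:2^a\leqslant u-t<2^{a+1}\},\qquad\tau_a^2=\frac{2^a+\ln N}{2^aL}.$$

Note that $\sum_a\tau_a^2\leqslant5\eta^2$.

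**Lemma 2.** *Let $Z$ be a $\kappa$-subgaussian $N\times NL$ matrix whose row $u$ is supported on the first $u$ blocks. Let $\varepsilon\in(0,1]$ and $\varepsilon'=\varepsilon\ln(e/\varepsilon)$. With probability at least $0.99$, we have $\|Z^{(t)}_F\|\leqslant K\kappa(\sqrt{\varepsilon'}+\eta)$ for all $t$ and all $\varepsilon$-thin $F$.*

*Proof.* Let $W_b=\bigcup_{s\in I_b}J_s$ and $W_{\leqslant b}=W_0\cup\dots\cup W_b$. A set $F\cap W_{\leqslant b}$ has at most $\varepsilon2^{b+1}L$ elements, and there are at most $\exp(\varepsilon'2^{b+1}L)$ such sets. By (2) and a union bound, with probability at least $0.99$,

$$\|Z_{I_a,\,F\cap W_{\leqslant b}}\|\leqslant K\kappa\sqrt{2^a+\ln N+\varepsilon'2^bL}\qquad\text{for all }t,a,b,F.\tag{5}$$

Let $f$ be a unit vector supported on $F$, and let $f_b$ be its restriction to $W_b$. The rows $I_a$ of $Z^{(t)}$ vanish outside $W_{\leqslant a}$. Apply (5) once to the union of those $W_b$ with $\varepsilon'2^bL\leqslant2^a+\ln N$, and separately to each remaining $W_b$. This gives

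$$\|(Z^{(t)}f)_{I_a}\|\leqslant K\kappa\Big(\tau_a+\sqrt{\varepsilon'}\sum_{b\leqslant a}2^{(b-a)/2}\|f_b\|\Big).$$

Now take the $\ell_2$ norm over $a$, using Young's convolution inequality for the second term. □

**Theorem 2.** *For each $K_0$ there is a constant $C_0$ with the following property. Let $L\geqslant C_0\ln N$ be even, and let $B$ be a deviation matrix with even entries such that*

$$\|B_{II}\|\leqslant K_0\sqrt{nL(|I|+\ln n)}\qquad\text{for every interval }I\subseteq V.\tag{6}$$

*Then there are staircase rows $x_1,\dots,x_N$ with $\langle x_{n+u},x_{n+v}\rangle=B_{uv}$ for all distinct $u,v\in V$.*

*Proof.* In this proof $K$ may depend on $K_0$. Let $\Gamma$ be the $N\times N$ matrix $\operatorname{diag}(L,2L,\dots,NL)$ with $B$ added to its lower right $n\times n$ block. Call the resulting block $\Gamma'$. We construct rows with Gram matrix $\Gamma$.

By (6), $\|B\|\leqslant Kn\sqrt L\leqslant nL/2$ when $C_0$ is large. So $\Gamma'\succeq(nL/2)I$, and $\Gamma$ is positive definite.

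*Step 1: the coefficients of the fractional rows.* Define a strictly lower triangular matrix $\Lambda$ by the equations $\sum_{i<v}\Lambda_{vi}\Gamma_{iu}=\Gamma_{vu}$ for $u<v$. It vanishes outside its lower right block $\Lambda'$. We claim that

$$\|\Lambda\|\leqslant K\eta,\qquad\text{and every row of }\Lambda\text{ has norm at most }K/\sqrt L.\tag{7}$$

Put $\rho=\sqrt{2/(nL)}$. Each row has norm at most $\rho^2\|B\|$, which proves the second claim.

For the first, write $\Gamma'=RR^\top$ with $R$ lower triangular, so that $\|R^{-1}\|\leqslant\rho$. Put $U=BR^{-\top}$. Triangularity gives $\Lambda'=\operatorname{low}(U)R^{-1}$, where $\operatorname{low}$ denotes the strictly lower triangular part. If $I$ is an interval and $O$ is the set of indices preceding it, block inversion of $R$ gives

$$U_{II}=\big(B_{II}-B_{IO}(\Gamma'_{OO})^{-1}B_{OI}\big)R_{II}^{-\top}.$$

Hence $\|U_{II}\|\leqslant\rho\|B_{II}\|+\rho^3\|B\|^2$.

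We use the usual dyadic decomposition of a triangle (compare Kwapień and Pełczyński 1970). It writes $\operatorname{low}(U)$ as a sum of $\lceil\log_2n\rceil$ layers. Layer $i$ consists of the lower left corners of the blocks $U_{II}$, over disjoint dyadic intervals $I$ of length at most $2^i$. Therefore

$$\|\Lambda\|\leqslant\sum_i\Big(\rho^2K_0\sqrt{nL(2^i+\ln n)}+\rho^4\|B\|^2\Big)\leqslant K\Big(\frac1{\sqrt L}+\frac{\ln N}L\Big)\leqslant K\eta .$$

*Step 2: the construction.* Let $\varepsilon$ be a small absolute constant, fixed in Step 3. For $v=1,\dots,N$, set

$$y_v=\sum_{u<v}\Lambda_{vu}x_u,\qquad x_v=y_v+\xi_v,$$

with $\xi_v$ chosen as follows. Call row $v$ *ready* if all earlier rows succeeded, those rows are $\varepsilon$-robust, and $\|y_v\|_\infty\leqslant1/2$. If it is not ready, set $\xi_v=0$. If it is ready, obtain $x_v$ on the first $v-1$ blocks by running Algorithm 1 from $y_v$, put independent uniform signs on $J_v$, and put zeros elsewhere. The row *succeeds* if it is ready and the algorithm does not abort.

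By induction, the successful rows are staircase rows whose Gram matrix is a leading block of $\Gamma$. Indeed, for a ready row and $u<v$, the inner product $\langle x_u,y_v\rangle=\Gamma_{uv}$ is even, so Lemma 1 applies and preserves it.

Let $X,Y,\Xi$ have rows $x_v,y_v,\xi_v$. In every outcome, row $v$ of each is supported on the first $v$ blocks, and $Y=\Lambda(I-\Lambda)^{-1}\Xi$. Each $\xi_v$ is $2$-subgaussian conditionally on the past, so $\Xi$ is $2$-subgaussian. Since $\Lambda$ is deterministic, (7) shows that $Y$ is $K\eta$-subgaussian and that each entry of $Y$ is $K/\sqrt L$-subgaussian.

*Step 3: a good event.* Put $H_t=\operatorname{low}(\Xi^{(t)}\Xi^{(t)\top})$. We claim that, with probability at least $0.95$, the following hold for all $t$ and all $\varepsilon$-thin $F$:

$$\max_{v,j}|Y_{vj}|\leqslant0.1,\qquad\|Y^{(t)}\|\leqslant0.1,\qquad\|\Xi^{(t)}_F\|\leqslant0.1,\qquad\|H_t\|\leqslant0.08.\tag{8}$$

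Choose first $\varepsilon$ small and then $C_0$ large. The first bound fails with probability at most $2N^2Le^{-L/K}\leqslant0.01$. Lemma 2 gives the second, with thinness parameter $1$, and the third, with parameter $\varepsilon$. It also gives $\|\Xi^{(t)}\|\leqslant K_1$ for all $t$ with probability at least $0.99$, where $K_1$ is absolute.

For the last bound, fix $t$, $a$, and unit vectors $\alpha$ on $I_a$ and $\beta$ on $I_0\cup\dots\cup I_a$. Writing $\xi_v^{(t)}$ for row $v$ of $\Xi^{(t)}$, we have

$$\alpha^\top H_t\beta=\sum_{v\in I_a}\alpha_v\langle\xi^{(t)}_v,q_v\rangle,\qquad q_v=\sum_{t<u<v}\beta_u\xi^{(t)}_u .$$

The vector $q_v$ is determined before row $v$ is drawn. Replace it by zero whenever $\|q_v\|>K_1$; this changes nothing if $\|\Xi^{(t)}\|\leqslant K_1$. The modified sum is $2K_1/\sqrt{2^aL}$-subgaussian. Take a union bound over $t$, $a$, and at most $9^{3\cdot2^a}$ pairs of net points. Outside a further event of probability $0.01$, the rows $I_a$ of $H_t$ form a matrix of norm at most $K\tau_a$, for all $t$ and $a$. Summing squares gives $\|H_t\|\leqslant K\eta\leqslant0.08$.

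*Step 4: robustness.* Suppose that (8) holds and rows $1,\dots,k$ succeeded. For $u\leqslant k$, every entry of $\xi_u$ on the first $u$ blocks has absolute value at least $0.9$. So every unit vector $\theta$ supported on $\{t+1,\dots,k\}$ satisfies

$$\|\theta^\top\Xi^{(t)}\|^2\geqslant0.81-2\|H_t\|\geqslant0.64 .$$

It follows that $\|\theta^\top X^{(t)}_{F^c}\|\geqslant0.8-0.1-0.1>1/2$. The first $k$ rows are thus $\varepsilon$-robust, and the next row is ready. All rows therefore succeed unless (8) fails or some run aborts. This has probability at most $0.05+N^2e^{-\varepsilon L/80}\leqslant0.06$. □

## 6. Realizing Co-occurrence Counts

We first approximate the desired table with independent patients. Theorem 2 then cancels their sampling error exactly, and a second staircase fills in the zeros of the first.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n\geqslant2$ and every multiple $m$ of four with $m\geqslant Cn\ln n$, each deviation matrix with $\|M\|\leqslant m/25$ is realized by a cohort of $m$ patients.*

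*Proof.* It suffices to find a sign matrix satisfying (1). To obtain zero row sums as well, enlarge $C$ and apply that result to $M$ bordered by a zero row and column. Then change the signs of columns so that the extra row is all ones, and delete it.

Let $L$ be the largest even integer with $(6n+2)L\leqslant m/2$, and put $m_1=(m-(6n+2)L)/2$. Then $m_1$ is even and $m/4\leqslant m_1\leqslant14nL$. By taking $C$ large, we can make $L/\ln N$ exceed any given constant.

*Step 1: approximation.* We draw correlated signs from a Gaussian vector with adjusted correlations, a standard device (compare Emrich and Piedmonte 1991). Let $Q=2M/m_1$, so that $\|Q\|\leqslant8/25$. Define $\Omega_{uu}=1$ and $\Omega_{uv}=\operatorname{arsinh}(eQ_{uv})$ for $u\neq v$. We have $|\operatorname{arsinh}x-x|\leqslant|x|^3/6$ and $\sum_v|Q_{uv}|^3\leqslant\|Q\|^3$. Hence

$$\|\Omega-I\|\leqslant e\|Q\|+(e\|Q\|)^3/6<1 .$$

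Draw a centered Gaussian vector $g$ with covariance $\Omega$. Given $g$, draw independent signs $z_u$ with means $\sin g_u$. For $u\ne v$,

$$\mathbb Ez_uz_v=\mathbb E\sin g_u\sin g_v=e^{-1}\sinh\Omega_{uv}=Q_{uv}.$$

Hoeffding's lemma, together with Gaussian concentration for $\sum_u\theta_u\sin g_u$, shows that $z$ is $K$-subgaussian.

Let $Z$ have $m_1$ independent copies of $z$ as its columns, and put

$$B=\mathbb E[ZZ^\top]-ZZ^\top=m_1I+2M-ZZ^\top .$$

This is a deviation matrix, and its entries are even because $m_1$ is even. For unit vectors $\alpha,\beta$, the quantity $\alpha^\top B_{II}\beta$ is a sum of $m_1$ independent centered variables of bounded subexponential norm. Apply Bernstein's inequality, with a union bound over nets and over the at most $n^2$ intervals. With probability at least $0.99$, every interval satisfies

$$\|B_{II}\|\leqslant K\Big(\sqrt{m_1(|I|+\ln n)}+|I|+\ln n\Big).$$

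This gives (6) with an absolute constant $K_0$. Fix such a matrix $Z$.

*Step 2: exact correction.* Let $T$ consist of the last $n$ rows that Theorem 2 provides for $B$. Let $S$ consist of the last $n$ rows that it provides for the zero matrix, listed in reverse order. Split both after the first $n+1$ blocks, as $T=[T'\ T'']$ and $S=[S'\ S'']$, and reverse the column order of $S''$.

The matrices $T'$ and $S'$ have no zero entries. Row $u$ of $T''$ is nonzero exactly on the first $u-1$ of its $n-1$ blocks. Row $u$ of $S''$ is nonzero exactly on the last $n-u$. Thus

$$X=[\,Z\quad Z\quad T'\quad T'\quad S'\quad S'\quad T''+S''\quad T''-S''\,]$$

is a sign matrix with $2m_1+(6n+2)L=m$ columns. Moreover, $XX^\top=2(ZZ^\top+TT^\top+SS^\top)$. Its off-diagonal entries are $2(2M_{uv}-B_{uv}+B_{uv})=4M_{uv}$, which proves (1). □

**Remark 2.** The construction succeeds with probability at least $0.8$ and uses a number of real arithmetic operations and random draws that is polynomial in $m$. Robustness need not be tested: one can run the procedure, give up if a step is undefined, and check (1) at the end.

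## 7. Realizing Comorbidity Graphs

The adjacency matrix $M_G$ of a graph $G$ has norm less than $n$. Applying Theorem 3 to it, with $m\geqslant25n$ and $p=m/4+1$, gives the following.

**Corollary 1.** *Every graph on $n\geqslant2$ vertices satisfies $\theta(G)\leqslant Kn\ln n$, and this bound is attained by sets of equal size.*

A prescribed Ochiai threshold requires some padding.

**Theorem 4.** *For each $\Delta\in(0,1)$ there is a constant $C_\Delta$ with the following property. For any two graphs $G$ and $H$ on $V$, some cohort of at most $C_\Delta n\ln n$ patients has comorbidity graph $G$ at threshold $\Delta$. In this cohort, $\mu(u)=1/2$ for every disease, $\mu(uv)>1/2$ for every edge of $H$, and $\mu(uv)<1/2$ for every other pair.*

*Proof.* Let $m$ be the least multiple of four that is at least $\max\{Cn\ln n,50n\}$. Let $D$ be the deviation matrix with entry $1$ on the edges of $H$ and $-1$ on the other pairs. By Theorem 3, we can realize $M_G+D$ with $m$ deceased patients and $M_G-D$ with $m$ survivors.

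Each disease then afflicts equally many deceased patients and survivors. In $A_u\cap A_v$, the deceased count minus the survivor count is $2D_{uv}$. We add all further patients as *twins*, one deceased and one surviving with the same diseases. The claims about $\mu$ therefore hold at the end.

Every disease currently has $s=m$ patients. Non-adjacent pairs of $G$ share $p=m/2$ patients, and adjacent pairs share $p+2$. The additions below preserve this form while changing $s$ and $p$. The comorbidity graph equals $G$ once

$$-2\leqslant p-\Delta s<0.\tag{9}$$

Let $q$ be the least power of two with $q\geqslant2/\Delta$, and let $d$ be the least integer with $q^{d-2}\geqslant m$. Assign distinct linear hyperplanes of $\mathbb F_q^d$ to the diseases. For each point of $\mathbb F_q^d$, add twins having the diseases whose hyperplanes contain that point. This adds at most $2q^3m$ patients. It increases $s$ by $2q^{d-1}$ and $p$ by $2q^{d-2}$, so that now $p-\Delta s\leqslant m/2-2q^{d-2}<0$.

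While $p-\Delta s<-2$, add twins having every disease. Each such addition raises $p-\Delta s$ by $2(1-\Delta)<2$. We therefore reach (9) after $O(q^2m/(1-\Delta))$ additions. □

## 8. Conclusion

At any fixed threshold in $(0,1)$, order $n\log n$ patients suffice to produce an arbitrary comorbidity graph. The graph can moreover be combined with any pattern of pairwise mortality rates above and below one half. Structure that helps a clique algorithm on such cohorts must therefore come from the clinical data, since the Ochiai rule alone imposes none. For exact co-occurrence counts near independence, with prevalence one half, $n\log n$ is the correct order.

Our results have three limitations. The constants are large, so we make no claim about practical cohort sizes. Theorem 3 treats only prevalence one half, whereas real prevalences are unequal and mostly small. For graphs, the worst-case number of patients is located only between $\Omega(n)$ and $O(n\log n)$, because Theorem 1(b) uses matrices with large entries. Closing that gap and extending Theorem 3 to rare diseases are natural next problems.
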